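# Gap-Free Superlinear Convergence of a Modified Inexact Inverse Iteration with a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse iteration for a real symmetric matrix when the inner solver guarantees only a relative residual $\tau<1$. We assume that the wanted eigenvalue is nearest to an initial shift and lies on a known side of it. We also assume a known positive lower bound on the component of the starting vector along the wanted eigenvector. We give a modified iteration with real shifts whose eigenvalue error and residual decay like $N^{-(1/2-o(1))N}$ in the number $N$ of solves, uniformly in the dimension, the norm and the spectral gap. For a simple eigenvalue the method eventually becomes inexact Rayleigh quotient iteration. It therefore keeps the quadratic and cubic orders of Berns-Müller, Graham and Spence without needing an accurate starting vector. If the $j$th solve has tolerance $\tau j^{-\nu}$, with $0<\tau<1$ and $0\le\nu\le1/2$, the constant $1/2$ in the exponent becomes $1/2+\nu$. No deterministic method has a better constant uniformly in the dimension. All results are in exact arithmetic and count solves, not inner iterations.

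AMS subject classification: Primary 65F15, Secondary 65F10, 65Y20

Keywords: Inverse iteration, inexact solves, Rayleigh quotient iteration, gap-free convergence

## 1 Introduction

We consider the computation of one eigenpair $(\lambda_1,v_1)$ of

$$Av=\lambda v, \tag{1}$$

with $A$ real and symmetric, by means of approximate solutions of shifted systems

$$(A-\sigma I)y=b. \tag{2}$$

The inner solver is treated as a black box that meets a residual tolerance. We ask how fast the outer iteration can converge when other eigenvalues may lie arbitrarily close to $\lambda_1$.

Berns-Müller, Graham and Spence [1, Theorems 2.1 and 2.2] gave a convergence theory for such solvers. Let $\theta$ be the current error angle and $g=\min_{j\ge2}|\lambda_j-\lambda_1|$ the gap. They show that a shift error $O(\sin^\alpha\theta)$ and a tolerance $O(\sin^\beta\theta)$, with $0\le\beta\le1$ and $\alpha+\beta\ge 1$, give order $\alpha+\beta$. With Rayleigh quotient shifts, convergence is therefore quadratic for a fixed tolerance and cubic for a suitably decreasing one. Their hypotheses are local: every shift lies within $g/2$ of $\lambda_1$, the tolerance is below $\cos\theta$, and the initial value of $\sin^{\alpha+\beta-1}\theta$ is below a multiple of $g$.

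Related bounds are due to Smit and Paardekooper [12], van den Eshof [13], Simoncini and Eldén [11] and Notay [9]. Jia [6] weakens the restriction on the tolerance by using the direction of the inner residual. All of these rates involve the gap. Friess, Gilbert and Scheichl [3] use complex shifts to handle close eigenvalues, but their proven convergence region still shrinks with $g$. The closest gap-free results are those of Garber et al. [4] for inexact shift-and-invert iteration at an extreme eigenvalue. Their bounds on the number of solves for accuracy $\varepsilon$ grow at least like $\log(1/\varepsilon)$. We know of no earlier superlinear gap-free bound for a fixed tolerance.

In Section 2 we remove the three local hypotheses. We assume instead that $\lambda_1$ is nearest to the initial shift, on a known side, and that a positive lower bound for the initial value of $\cos\theta$ is known. For every fixed $\tau<1$, a modified iteration then reaches accuracy $\varepsilon$, relative to the initial shifted residual, within

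$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

solves, whatever the gap. If $\lambda_1$ is simple, the method also attains the orders of [1, Theorem 2.1] without knowing $g$. In Section 3 we show that the constant $2$ is optimal among deterministic methods. Both results extend to polynomially decreasing tolerances.

The main device is a correction of the right-hand side. Shifts are predicted by the two-sided Rayleigh quotient of Ostrowski [10]. A bad prediction reveals a direction whose removal brings the right-hand side closer to $v_1$, so bad predictions must be rare. Right-hand sides are also modified in [5, 11], for the different purpose of making the inner solve cheaper. Our counting argument is in the spirit of the analysis of quasi-Newton methods in [2]. The paper is theoretical, and we have not tried to optimise constants.

## 2 Inexact Inverse Iteration without a Gap

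### 2.1 Preliminaries

Let $A$ be real symmetric of order $n$, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. Norms are Euclidean, and angles are taken between lines. We are given a shift $\sigma^{(0)}$, a unit vector $x^{(0)}$ and a number $0<\gamma<1$ such that

$$0<\lambda_1-\sigma^{(0)}\le|\lambda_j-\sigma^{(0)}|\quad(j=2,\dots,n),\qquad |v_1^Tx^{(0)}|\ge\gamma. \tag{3}$$

For example, $\lambda_1$ may be the smallest eigenvalue and $\sigma^{(0)}$ any strict lower bound. If $\lambda_1$ lies to the left of the shift, we change the signs of $A$ and $\sigma^{(0)}$. The eigenvalue $\lambda_1$ may be multiple. Put

$$\delta_0=\|(A-\sigma^{(0)}I)x^{(0)}\|\ \ge\ \lambda_1-\sigma^{(0)}.$$

We call a shift $\sigma$ *safe* if $\sigma^{(0)}\le\sigma<\lambda_1$. By (3), a safe shift satisfies

$$\|(A-\sigma I)^{-1}\|=1/(\lambda_1-\sigma). \tag{4}$$

For a unit vector $x$, write $\varrho(x)=x^TAx$ and $r(x)=\|(A-\varrho(x)I)x\|$. For every real $\sigma$,

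$$r(x)\le\|(A-\sigma I)x\|,\qquad |\lambda_1-\sigma|\,|v_1^Tx|\le\|(A-\sigma I)x\|. \tag{5}$$

For unit vectors $x,x'$, splitting $x$ along $x'$ gives

$$|v_1^Tx'|\ge|v_1^Tx|-\sin\angle(x,x'). \tag{6}$$

Fix $0<\tau<1$ and $0\le\nu\le1/2$. A *solve* is one call of the inner solver. The $j$th call may return any $y$ with

$$\|(A-\sigma I)y-b\|\le\tau j^{-\nu}\|b\|. \tag{7}$$

Thus $\nu=0$ is the case of a fixed tolerance. If $\sigma$ is exactly an eigenvalue, the solver may return a corresponding eigenvector instead.

Fix an integer $p\ge1$ with $\tau^p\le\gamma/8$. A *refined solve* consists of $p$ solves used as iterative refinement. At a safe shift its relative residual is at most $\gamma/8$.

Throughout this section, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\tau$.

One step of the standard method is the following.

> **Algorithm 1: Inexact Rayleigh Quotient Step**
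>
> Given a unit vector $x$, apply one solve to $(A-\varrho(x)I)y=x$ and return $x_+=y/\|y\|$.

Some modification is needed, since this step has no convergence region independent of the gap.

**Example 2.1** Let $0<\theta<\pi/2$, $x=(\cos\theta,0,\sin\theta)^T$ and $A=\operatorname{diag}(1,\,1+\sin^2\theta+\epsilon,\,2)$. Then $\varrho(x)=1+\sin^2\theta$, and

$$y=(-\cos\theta/\sin^2\theta,\ \tau/\epsilon,\ \sin\theta/\cos^2\theta)^T$$

has residual norm $\tau$. As $\epsilon\to0^+$, the new iterate tends to the second eigenvector, however small $\theta$ and $\tau$ are.

We first record a slow but reliable way to move a safe shift towards $\lambda_1$. Geometric shift searches of this kind are also used in [4].

**Lemma 2.1** *Let $w$ be a unit vector with $|v_1^Tw|\ge\gamma$, let $\sigma$ be safe, and put $D=\lambda_1-\sigma$.*

*(a) If $y$ comes from a refined solve of $(A-\sigma I)y=w$ and $x=y/\|y\|$, then*

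$$\frac{\gamma}{2D}\le\|y\|\le\frac2D,\qquad |v_1^Tx|\ge\frac\gamma4,\qquad \|(A-\sigma I)x\|\le\frac{4D}{\gamma}.$$

*(b) Given $0<\mu\le1/2$, at most $C\log(1/\mu)$ solves produce a safe shift $s$ with $\lambda_1-s\le\mu D$.*

**Proof:** The vector $z=(A-\sigma I)y$ has $\|z\|\le2$ and $|v_1^Tz|\ge\gamma/2$. Hence $|v_1^Ty|\ge\gamma/(2D)$, while $\|y\|\le2/D$ by (4). This gives (a).

For (b), put $s_0=\sigma$, obtain $y_i$ from a refined solve with shift $s_i$ and right-hand side $w$, and set

$$s_{i+1}=s_i+\frac{\gamma}{4\|y_i\|}.$$

By (a), each increment lies between $\gamma/8$ and $1/2$ times $\lambda_1-s_i$. So every $s_i$ is safe, and $\|y_i\|\ge(\gamma/4)(1-\gamma/8)^{-i}\|y_0\|$. Return $s=s_i$ for the first $i$ with $\|y_i\|\ge4\|y_0\|/(\gamma\mu)$. Then $i\le C\log(1/\mu)$ and

$$\lambda_1-s\le\frac2{\|y_i\|}\le\frac{\gamma\mu}{2\|y_0\|}\le\mu D.\qquad\square$$

### 2.2 Convergence Theory

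The analysis rests on the following one-step result, in which $s$ should be thought of as an accurate approximation to $\lambda_1$. If the quantity $\Delta$ below is small, the solve predicts $s$ well. If it is not small, the solve can be used to improve $w$.

**Lemma 2.2** *Let $w$ be a unit vector with $|v_1^Tw|\ge\gamma$, and let $\sigma<s$ be safe shifts. Suppose that $\|(A-\sigma I)y-w\|\le\tau'<1$, and put*

$$f=(A-sI)y,\qquad \Delta=|w^Tf|.$$

*(a) We have $\|f\|^2\le4(\Delta+\tau'^2)$.*

*(b) If $\Delta<1-\tau'$, then $w^Ty\ne0$ and*

$$\left|\frac{w^TAy}{w^Ty}-s\right|\le\frac{\Delta}{1-\tau'-\Delta}\,(s-\sigma).$$

*(c) If $\lambda_1-s\le\gamma\Delta(s-\sigma)/8$, then $w'=w-(w^Tf/\|f\|^2)f$ is well defined and nonzero, and $w_+=w'/\|w'\|$ satisfies*

$$(v_1^Tw_+)^2\ge(v_1^Tw)^2\left(1+\frac{\Delta^2}{8(\Delta+\tau'^2)}\right). \tag{8}$$

**Proof:** Put $z=(A-\sigma I)y$. Then $f=Gz$, where $G=I-(s-\sigma)(A-\sigma I)^{-1}$. By (4), the eigenvalues of $G$ lie in $[0,2]$. Hence

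$$\|f\|^2\le2z^TGz=2z^Tf\le2\Delta+2\tau'\|f\|\le2\Delta+2\tau'^2+\tfrac12\|f\|^2,$$

which proves (a).

Next, $(s-\sigma)w^Ty=w^Tz-w^Tf\ge1-\tau'-\Delta$. Since $w^TAy-s\,w^Ty=w^Tf$, we obtain (b).

The hypothesis of (c) forces $\Delta>0$. Put $d=\Delta^2/\|f\|^2$, so that $\|w'\|^2=1-d$. We have

$$|v_1^Tf|=\frac{\lambda_1-s}{\lambda_1-\sigma}\,|v_1^Tz|\le\frac{2(\lambda_1-s)}{s-\sigma}\le\frac{\gamma\Delta}4.$$

Therefore $|v_1^Tw'-v_1^Tw|\le\gamma d/4$, and so $|v_1^Tw'|\ge(1-d/4)|v_1^Tw|>0$. In particular $d<1$, and

$$\frac{(v_1^Tw_+)^2}{(v_1^Tw)^2}\ge\frac{1-d/2}{1-d}\ge1+\frac d2.$$

Now (8) follows from (a). $\square$

The method works in cycles. Each cycle makes several unchecked predictions and then tests the outcome. Define

$$\ell_k=\log(k+2),\qquad m_k=\lceil\ell_k\rceil,\qquad \omega_k=\min\{\tfrac14,\ \ell_k^2k^{-1/2-\nu}\},\qquad c_1=\frac{(1-\tau)\gamma^2}{64}.$$

> **Algorithm 2: Inexact Inverse Iteration with a Corrected Right-Hand Side**
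>
> Set $w=x^{(0)}$, $\sigma=\sigma^{(0)}$, $\delta=\delta_0$. For $k=1,2,\dots$, with $m=m_k$ and $\omega=\omega_k$:
>
> **(1) Predict.** Put $\sigma_0=\sigma$. For $j=0,\dots,m-1$, apply one solve to $(A-\sigma_jI)y_j=w$ and set
> $$\sigma_{j+1}=\omega\sigma_j+(1-\omega)\frac{w^TAy_j}{w^Ty_j}.$$
> If $w^Ty_j=0$, set $\sigma_{j+1}=\sigma_j$.
>
> **(2) Test.** Apply a refined solve to $(A-\sigma_mI)y_m=w$, and put $R=16\gamma^{-2}(2\omega)^m\delta$. The cycle *passes* if
> $$y_m\ne0,\qquad \|(A-\sigma_mI)y_m\|\le\tfrac12\gamma R\|y_m\|,\qquad \sin\angle(w,y_m)\le\tfrac12\gamma.$$
> In that case set $\sigma\leftarrow\max\{\sigma,\sigma_m-2R\}$ and $\delta\leftarrow\min\{\delta,3R\}$, and go to step (4). Otherwise the cycle *fails*.
>
> **(3) Correct.** Compute $s$ from $\sigma$ by Lemma 2.1(b), with $\mu=\frac18\gamma c_1(\omega/2)^{m+1}$. Let $j<m$ be the first index that violates
> $$\tfrac12\omega(s-\sigma_j)\le s-\sigma_{j+1}\le2\omega(s-\sigma_j), \tag{9}$$
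> and let $j=m$ if there is none. Orthogonalise $w$ against $(A-sI)y_j$ and normalise it. Set $\sigma\leftarrow s$ and $\delta\leftarrow\mu\delta$.
>
> **(4) Update.** Apply a refined solve to $(A-\sigma I)y=w$ and put $x^{(k)}=y/\|y\|$.
>
> **(5) Try Rayleigh quotient steps.** If $k$ is a perfect square, iterate Algorithm 1 from $x^{(k)}$. With $q=(r(x)/r(x^{(k)}))^{1/2}$, accept the step from $x$ to $x_+$ if
> $$r(x_+)\le\tfrac14\,q\,r(x),\qquad \sin\angle(x,x_+)\le\tfrac1{16}\gamma q. \tag{10}$$
> At the first rejected step, go to the next cycle.

We call an execution of step (5) a *run*. Runs do not change $w$, $\sigma$ or $\delta$. The vectors $x^{(k)}$ and the accepted vectors $x_+$ are called *candidates*. The algorithm stops if a candidate has zero residual.

After $N$ solves in total, let $x$ be the candidate with the smallest residual, and define

$$E_N=\max\{r(x),\ |\lambda_1-\varrho(x)|\}/\delta_0.$$

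**Theorem 2.1** *Let $A$ be real symmetric, assume (3), and apply Algorithm 2 with any solver satisfying (7).*

*(a) (Fixed tolerance) If $\nu=0$, then $E_N\le N^{-(1/2-o(1))N}$.*

*(b) (Decreasing tolerance) If $\nu=1/2$, then $E_N\le N^{-(1-o(1))N}$.*

*The terms $o(1)$ depend only on $N$, $\gamma$ and $\tau$. If $\lambda_1$ is simple, the method either stops at $\pm v_1$ or eventually coincides with inexact Rayleigh quotient iteration converging to $\operatorname{span}\{v_1\}$. That convergence is at least quadratic, and it is cubic if the tolerance in the runs is $O(r(x))$.*

This is a special case of Theorem 2.2 below. Part (a) does not follow from part (b) by iterative refinement. Reaching tolerance $N^{-1/2}$ in that way takes of order $\log N$ fixed-tolerance solves, which leaves only a linear rate.

### 2.3 Theory for a General Tolerance

We first analyse one cycle. Let $\delta_k$ be the value of $\delta$ after cycle $k$.

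**Lemma 2.3** *After every cycle, $\sigma$ is safe, $\lambda_1-\sigma\le\delta_k$ and $|v_1^Tw|\ge\gamma$. Moreover,*

$$\delta_k\le\min\{1,\ C(2\omega_k)^{m_k}\}\,\delta_{k-1}. \tag{11}$$

*If cycle $k$ fails, then $(v_1^Tw)^2$ increases by at least $c\,\ell_k^2/k$, and step (3) uses at most $C\ell_k^2$ solves.*

**Proof:** The first three properties hold initially, and we argue by induction.

If the cycle passes, then $|v_1^Ty_m|\ge\frac12\gamma\|y_m\|$ by (6). Hence $|\lambda_1-\sigma_m|\le R$ by (5), and so

$$R\le\lambda_1-(\sigma_m-2R)\le3R.$$

Since $w$ is unchanged, all the claims follow.

Suppose that the cycle fails. Then $s$ is safe and $\lambda_1-s\le\mu(\lambda_1-\sigma_0)\le\mu\delta$. As $\mu\le\min\{\frac12,(2\omega)^m\}$, this gives (11) and the claims about $\sigma$. It also gives $\lambda_1-\sigma_0\le2(s-\sigma_0)$.

Let $j$ be the index chosen in step (3). Since (9) holds at all earlier indices,

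$$(\omega/2)^j(s-\sigma_0)\le s-\sigma_j\le(2\omega)^j(s-\sigma_0). \tag{12}$$

Thus $\sigma_0\le\sigma_j<s$, so $\sigma_j$ is safe, and

$$\lambda_1-s\le2\mu(2/\omega)^m(s-\sigma_j)=\tfrac18\gamma c_1\omega\,(s-\sigma_j). \tag{13}$$

Apply Lemma 2.2 to $\sigma_j$ and $y_j$. We claim that

$$\Delta\ge c_1\omega. \tag{14}$$

First let $j<m$. If $\Delta\le(1-\tau)\omega/4$, then by Lemma 2.2(b) the quotient $a=w^TAy_j/w^Ty_j$ satisfies $|a-s|\le\frac12\omega(s-\sigma_j)$. But

$$s-\sigma_{j+1}=\omega(s-\sigma_j)+(1-\omega)(s-a),$$

so (9) would hold. Hence $\Delta>(1-\tau)\omega/4\ge c_1\omega$.

Now let $j=m$. By (12), $\lambda_1-\sigma_m\le2(2\omega)^m\delta$. Lemma 2.1(a) then shows that the first two conditions of the test hold, so the third does not. With $z=(A-\sigma_mI)y_m$, we get

$$\tfrac12\gamma<\|w-(s-\sigma_m)y_m\|=\|f+w-z\|\le\|f\|+\tfrac18\gamma.$$

Lemma 2.2(a), with $\tau'=\gamma/8$, gives $\Delta\ge5\gamma^2/256\ge c_1\omega$. This proves (14).

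By (13) and (14), Lemma 2.2(c) applies. Every solve in cycle $k$ has index at least $k$, so we may take $\tau'=\tau k^{-\nu}$. The function $\Delta\mapsto\Delta^2/(\Delta+\tau'^2)$ is increasing. Therefore $(v_1^Tw)^2$ increases by at least

$$\frac{\gamma^2c_1^2\omega_k^2}{8(\omega_k+k^{-2\nu})}\ \ge\ c\min\{\omega_k,\ \omega_k^2k^{2\nu}\}\ \ge\ c\,\frac{\ell_k^2}{k}.$$

The last inequality uses $\nu\le1/2$ and $\ell_k\ge1$ when $\omega_k<1/4$, and the boundedness of $\ell_k^2/k$ when $\omega_k=1/4$.

Finally, $\omega_k\ge\min\{1/4,1/k\}$ gives $\log(1/\mu)\le C\ell_k^2$. The cost of step (3) now follows from Lemma 2.1(b). $\square$

For the runs we use a residual version of the one-step bound in [1, Lemma 2.1].

**Lemma 2.4** *Let $\lambda_1$ be simple, with gap $g$. There are constants $c,C$ with the following property. If $x$ is a unit vector with $|v_1^Tx|\ge\gamma/8$ and $r=r(x)\le cg$, then Algorithm 1 with tolerance $\tau'\le\tau$ gives*

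$$r(x_+)\le C\Big(\tau'+\frac rg\Big)\frac{r^2}g,\qquad \sin\angle(x,x_+)\le C\,\frac rg. \tag{15}$$

**Proof:** Write $\varrho=\varrho(x)$ and $\theta=\angle(x,v_1)$. For small $c$, (5) gives $|\lambda_1-\varrho|\le8r/\gamma\le g/2$. Hence, for $j\ge2$,

$$|\lambda_j-\varrho|\ge g/2,\qquad |\lambda_j-\lambda_1|\le2|\lambda_j-\varrho|.$$

It follows that $\sin\theta\le2r/g$, and we may assume $\cos\theta\ge(1+\tau)/2$. From $x^T(A-\varrho I)x=0$ we obtain

$$|\lambda_1-\varrho|\cos^2\theta\le\sum_{j\ge2}|\lambda_j-\varrho|(v_j^Tx)^2\le2r^2/g.$$

If $\varrho=\lambda_1$, the tolerance cannot be met, so the solver returns a multiple of $v_1$ and (15) is immediate. Otherwise $\|y\|\ge(\cos\theta-\tau')/|\lambda_1-\varrho|$ and $\|(A-\lambda_1I)y\|\le2(\sin\theta+\tau')$. Thus

$$\|(A-\lambda_1I)x_+\|\le C(\tau'+r/g)\,r^2/g.$$

The left side bounds both $r(x_+)$ and $g\sin\angle(x_+,v_1)$. The triangle inequality for angles completes the proof. $\square$

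**Theorem 2.2** *Let $A$ be real symmetric, assume (3), and apply Algorithm 2 with any solver satisfying (7), where $0<\tau<1$ and $0\le\nu\le1/2$. There are constants $C$ and $N_0$, depending only on $\gamma$ and $\tau$, such that the following hold.*

*(a) For all $N\ge N_0$,*

$$E_N\le\exp\big(-(\tfrac12+\nu)N\log N+CN\log\log N\big). \tag{16}$$

*(b) Let $\lambda_1$ be simple, with gap $g$, and put $\Gamma=16+\delta_0/g$. Within $C\log\Gamma/\log\log\Gamma$ solves, the algorithm stops at $\pm v_1$ or starts a run in which no step is rejected. This run converges to $\operatorname{span}\{v_1\}$. If its tolerances are $O(r(x)^\beta)$, with $0\le\beta\le1$, the order is at least $2+\beta$.*

**Proof:** We begin with three estimates.

*Candidates.* By Lemmas 2.1 and 2.3, $|v_1^Tx^{(k)}|\ge\gamma/4$ and $r(x^{(k)})\le4\delta_k/\gamma$. In a run, $q$ starts at $1$ and is at least halved by each accepted step. So (6) and (10) show that every candidate has $|v_1^Tx|\ge\gamma/8$. By (5),

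$$|\lambda_1-\varrho(x)|\le8r(x)/\gamma,$$

and it suffices to bound residuals. By (10), the ratio $u=r(x)/r(x^{(k)})$ satisfies $u_+\le u^{3/2}/4$. After $i\ge1$ accepted steps, therefore,

$$u\le4^{-(3/2)^{i-1}}. \tag{17}$$

*Cost of the cycles.* The quantity $(v_1^Tw)^2$ never decreases and is at most $1$. The sequence $\ell_k^2/k$ is decreasing, since $\log(k+2)>2k/(k+2)$. By Lemma 2.3, at most $CK/\ell_K^2$ of the first $K$ cycles fail, and their corrections cost at most $CK$ solves in total. Hence the number $N_K$ of solves in steps (1)–(4) of these cycles satisfies

$$K\log K-K\le\sum_{k\le K}m_k\le N_K\le K\log K+CK. \tag{18}$$

*Progress of the cycles.* We have $m_k\ge\log k$ and $\sum_{k\le K}\log^2k\ge K\log^2K-2K\log K$. Thus (11) gives, for $K\ge3$,

$$\begin{aligned}\log\frac{\delta_0}{\delta_K}&\ge\sum_{k\le K}m_k\big[(\tfrac12+\nu)\log k-\log(2\ell_k^2)\big]-CK\\&\ge(\tfrac12+\nu)K\log^2K-CK\log K\log\log K.\end{aligned} \tag{19}$$

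*Proof of (a).* If the algorithm has stopped, then $E_N=0$. If some run has accepted at least $1+5\log N$ steps within the first $N$ solves, then (17) gives $E_N\le C4^{-N^2}$, which implies (16).

Otherwise, let $x^{(K)}$ be the last vector produced by step (4) within these solves. There have been at most $\sqrt K$ runs, and an unfinished cycle has used at most $C\ell_{K+1}^2$ solves. By (18),

$$N\le K\log K+CK+C\sqrt K\log N.$$

Using $\log N\le\sqrt N$, we first obtain $N\le2K\log K+CK$. So $K$ is large when $N$ is large, and then $\log N\le2\log K$. Substituting this back gives

$$K\log K-K\le N\le K\log K+CK.$$

Consequently $K\log^2K\ge N\log N-CN\log\log N$ and $K\log K\log\log K\le CN\log\log N$. Since $E_N\le C\delta_K/\delta_0$, (16) follows from (19).

*Proof of (b).* In a run we have $r(x)\le r(x^{(k)})$. By Lemma 2.4, both conditions in (10) hold whenever

$$\big(r(x)\,r(x^{(k)})\big)^{1/2}\le cg, \tag{20}$$

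with $c$ small enough. Once (20) holds, it holds for the rest of the run. Since $r(x^{(k)})\le4\delta_0/\gamma$, (17) shows that a run ending in a rejection uses at most $C\log\log\Gamma$ solves.

By (19), there is a perfect square $K\le C\log\Gamma/(\log\log\Gamma)^2$ such that (20) holds at the start of the run in cycle $K$, if that cycle is reached. The number of solves before termination, or before the first run without a rejection, is therefore at most

$$K\log K+CK+C\sqrt K\log\log\Gamma\le C\,\frac{\log\Gamma}{\log\log\Gamma}.$$

In that run $r(x)\to0$, and eventually $\sin\angle(x,v_1)\le2r(x)/g$. The order follows from (15). $\square$

Inverting (16), we see that $E_N\le\varepsilon$ after

$$\Big(\frac{2}{1+2\nu}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} \tag{21}$$

solves. This does not bound the work inside a solve, which may grow as the shifts approach a cluster of eigenvalues.

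## 3 The Worst-Case Solver

We now show that the leading constant in (21) cannot be improved. The competing method may use complex shifts, arbitrary right-hand sides and any prescribed number of products with $A$. We use the resisting oracle technique of Nemirovsky and Yudin [8], in which the matrix is constructed while the queries are answered.

**Theorem 3.1** *Let $0<\gamma<1$, $t=\min\{1,(\gamma^{-2}-1)^{1/2}\}$, $N\ge1$, $\tau_1,\dots,\tau_N\in(0,1)$ and $n\ge2M+6N+2$. Consider a deterministic method that is given a unit vector $x^{(0)}\in\mathbb R^n$ and returns a real number $\hat\lambda$. Suppose that it accesses $A$ only through at most $M$ products with real vectors and at most $N$ solves, the $j$th with relative tolerance $\tau_j$.*

*Then there exist a real symmetric positive definite $A$ and admissible solver outputs such that the smallest eigenvalue $\lambda_1$ is simple, $|v_1^Tx^{(0)}|\ge\gamma$, $\|Ax^{(0)}\|\le2$, and*

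$$|\hat\lambda-\lambda_1|\ge\frac t8\prod_{j=1}^N\frac{t\,\tau_j}{80\sqrt{2N}}. \tag{22}$$

**Proof:** Put $\kappa=t/\sqrt{2N}$. We maintain subspaces $V\subset W\subset\mathbb R^n$ with $x^{(0)}\in V$, and a linear map $S:V\to W$ satisfying $u^TSu'=(Su)^Tu'$ on $V$. The final matrix will extend $S$. We also maintain a compact interval $J$ of length $L$ and a function $v:J\to W$. After $j$ solves, the following will hold for all $\lambda\in J$:

1. $u^T(S-\lambda I)u>0$ for $0\ne u\in V$, and $S-\zeta I$ is injective on $V$ for every real $\zeta$;
2. $v(\lambda)^Tx^{(0)}=1$ and $v(\lambda)\perp(S-\lambda I)V$;
3. $\|v(\lambda)\|^2<1+t^2/2+j\kappa^2$, and $v$ has a Lipschitz constant smaller than $1/L$.

In particular, $\|v(\lambda)\|^2<1+t^2\le2$. A unit vector orthogonal to the current $W$ is called *fresh*, and it is added to $W$ when used. Before answering a query, we add the real and imaginary parts of its vector to $W$. A product will add at most two dimensions and a solve at most six, so enough fresh vectors are available.

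*Initial state.* Take a unit vector $e\perp x^{(0)}$ and set

$$V=\operatorname{span}\{x^{(0)}\},\qquad W=\operatorname{span}\{x^{(0)},e\},\qquad Sx^{(0)}=(1+t/2)x^{(0)}+e,$$

$$J=[1,1+t/4],\qquad v(\lambda)=x^{(0)}+(\lambda-1-t/2)e.$$

Properties 1–3 hold with $j=0$.

*Extensions.* Let the columns of $U$ be a basis of $V$. For $\lambda\in J$, put $B=(S-\lambda I)U$ and

$$T_\lambda=\lambda I+B(U^TB)^{-1}B^T. \tag{23}$$

This is Krein's extension [7] in finite dimensions. The matrix $U^TB$ is symmetric positive definite by property 1. Hence $T_\lambda$ is symmetric, agrees with $S$ on $V$, maps $W$ into $W$, and satisfies $T_\lambda\succeq\lambda I$. By property 2, $T_\lambda v(\lambda)=\lambda v(\lambda)$.

*A product $Ab$.* By linearity we may assume $0\ne b\perp V$. Choose $b_0\in V$ with $u^Tb_0=(Su)^Tb$ for all $u\in V$. With $e$ fresh and $R$ large, add $b$ to $V$ and put

$$Sb=b_0+Rb+R^2e,\qquad v_+(\lambda)=v(\lambda)-R^{-2}\,v(\lambda)^T\big(b_0+(R-\lambda)b\big)\,e.$$

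We answer with $Sb$. Symmetry and property 2 hold by construction, and the component along $e$ preserves injectivity. The new diagonal entry of the quadratic form is $(R-\lambda)\|b\|^2$, while its other entries do not depend on $R$. So positivity holds throughout $J$ for large $R$. The change in $v$ and in its Lipschitz constant is $O(1/R)$, which preserves the strict inequalities in property 3.

*The $j$th solve.* Let the shift be $\sigma\in\mathbb C$ and, by scaling, let $\|b\|=1$. One of the two end quarters of $J$ is at distance at least $L/4$ from $\sigma$. Choose $\lambda_0$ in the right half of that quarter so that $\sigma$ is not an eigenvalue of $T_{\lambda_0}$.

This excludes only finitely many $\lambda_0$. Indeed, if $\sigma\ne\lambda_0$ is an eigenvalue, then it is real, and by (23) its eigenvector lies in the range of $(S-\lambda_0I)U$. That eigenvector is also orthogonal to $(S-\sigma I)V$, so

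$$\det\big[((S-\sigma I)U)^T(S-\lambda_0I)U\big]=0.$$

The left side is a polynomial in $\lambda_0$, and it is nonzero at $\lambda_0=\sigma$ by injectivity.

Let $T$ be the restriction of $T_{\lambda_0}$ to $W$, and let $a\ge\lambda_0$ be an eigenvalue of $T$ nearest to $\sigma$. Put

$$h=|\sigma-a|,\qquad D=|\sigma-\lambda_0|,\qquad y_0=(T-\sigma I)^{-1}b.$$

Then $0<h\le D$, $D\ge L/4$, $\|y_0\|\le1/h$ and $\|(T-\lambda_0I)y_0\|\le1+D/h\le2D/h$.

Take fresh orthonormal vectors $e_1,\dots,e_4$, and write $e=e_1+\mathrm ie_2$ and $e'=e_3+\mathrm ie_4$. Define a real symmetric map $H$ on their span by $He=ae+he'$ and $He'=he$. Put

$$y=y_0+\frac{\tau_j}{2h}\,e.$$

Add $\operatorname{Re}y$ and $\operatorname{Im}y$ to $V$, and let the new $S$ be the restriction of $T\oplus H$. Then

$$(S-\sigma I)y-b=\frac{\tau_j}{2h}\big((a-\sigma)e+he'\big),$$

which has norm $\tau_j$. We answer with $y$, or with $\operatorname{Re}y$ if $\sigma$ and $b$ are real. The new interval is

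$$J_+=[\lambda_0-2L_+,\ \lambda_0-L_+]\subset J,\qquad L_+=\kappa\tau_jL/80. \tag{24}$$

On the new $V$, the quadratic form of $S$ is that of $T\oplus aI\succeq\lambda_0I$. This gives positivity on $J_+$. The components along $e_3$ and $e_4$ preserve injectivity, so property 1 holds.

To restore property 2, consider

$$F(\lambda)=v(\lambda)^T(T-\lambda I)y_0=v(\lambda)^T(T-\lambda_0I)y_0+(\lambda_0-\lambda)\,v(\lambda)^Ty_0.$$

It vanishes at $\lambda_0$, and its Lipschitz constant on $J$ is at most

$$\frac{2D}{hL}+\frac3h\le\frac{14D}{hL}.$$

For $\lambda\in J_+$ define

$$\psi(\lambda)=-\frac{2hF(\lambda)}{\tau_j(a-\lambda+h)},\qquad v_+(\lambda)=v(\lambda)+\operatorname{Re}\psi(\lambda)\,(e_1+e_3)+\operatorname{Im}\psi(\lambda)\,(e_2+e_4).$$

Then

$$v_+(\lambda)^T(S-\lambda I)y=F(\lambda)+\frac{\tau_j}{2h}(a-\lambda+h)\psi(\lambda)=0.$$

The earlier conditions are unaffected by fresh components, so property 2 holds.

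On $J_+$ we have $a-\lambda+h\ge D$ and $|\lambda-\lambda_0|\le2L_+\le D$. Hence

$$|\psi|\le\frac{56L_+}{\tau_jL},\qquad \operatorname{Lip}(\psi)\le\frac{28}{\tau_jL}\Big(1+\frac{2L_+}D\Big)\le\frac{56}{\tau_jL}.$$

Since $56\sqrt2<80$, the squared norm of $v$ increases by $2|\psi|^2\le\kappa^2$, and

$$\operatorname{Lip}(v_+)\le\frac1L+\frac\kappa{L_+}\le\frac{1/80+1/\sqrt2}{L_+}<\frac1{L_+}.$$

This proves property 3.

*The final matrix.* When the method stops, let $\lambda_1$ be an endpoint of $J$ farthest from $\hat\lambda$. The initial length was $t/4$, so (24) gives (22). Set

$$A=T_{\lambda_1}+\Pi,$$

where $\Pi$ is the orthogonal projector onto $(V+\operatorname{span}\{v(\lambda_1)\})^\perp$. Then $A$ extends $S$, so every answer given was admissible, and $\|Ax^{(0)}\|\le2$. Also $A\succeq\lambda_1I$ with $\lambda_1\ge1$.

A null vector of $A-\lambda_1I$ is annihilated by both $\Pi$ and $T_{\lambda_1}-\lambda_1I$. By property 1, the null space is therefore exactly $\operatorname{span}\{v(\lambda_1)\}$. Finally, $|v_1^Tx^{(0)}|=1/\|v(\lambda_1)\|>\gamma$. $\square$

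The matrices in Theorem 3.1 satisfy (3) with $\sigma^{(0)}=0$ and $\delta_0\le2$. Their norm is unrestricted, as it is in Theorem 2.2. For $\tau_j=\tau j^{-\nu}$, the right side of (22) is at least

$$\exp\big(-(\tfrac12+\nu)N\log N-CN\big),$$

with $C$ depending only on $\gamma$ and $\tau$. Comparing this with (16) gives our final result.

**Corollary 3.1** *Fix $0<\gamma<1$, $0<\tau<1$ and $0\le\nu\le1/2$. Consider deterministic methods that access $A$ through solves satisfying (7) and through a number of products bounded in terms of $\varepsilon$, independently of $A$ and $n$. The least number of solves that guarantees $|\hat\lambda-\lambda_1|\le\varepsilon\delta_0$ for all real symmetric problems satisfying (3), in all dimensions, is*

$$\Big(\frac{2}{1+2\nu}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Algorithm 2 attains this count.*

## References

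[1] J. Berns-Müller, I. G. Graham, and A. Spence. Inexact inverse iteration for symmetric matrices. *Linear Algebra and its Applications*, 416:389–413, 2006.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications*, 12:223–245, 1973.

[3] N. Friess, A. D. Gilbert, and R. Scheichl. A complex-projected Rayleigh quotient iteration for targeting interior eigenvalues. arXiv:2312.02847.

[4] D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. arXiv:1605.08754.

[5] G. H. Golub and Q. Ye. Inexact inverse iteration for generalized eigenvalue problems. *BIT*, 40:671–684, 2000.

[6] Z. Jia. On convergence of the inexact Rayleigh quotient iteration with MINRES. arXiv:0906.2238.

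[7] M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I. *Matematicheskii Sbornik*, 20:431–495, 1947.

[8] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] Y. Notay. Convergence analysis of inexact Rayleigh quotient iteration. *SIAM Journal on Matrix Analysis and Applications*, 24:627–644, 2003.

[10] A. M. Ostrowski. On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors. III. *Archive for Rational Mechanics and Analysis*, 3:325–340, 1959.

[11] V. Simoncini and L. Eldén. Inexact Rayleigh quotient-type methods for eigenvalue computations. *BIT*, 42:159–182, 2002.

[12] P. Smit and M. H. C. Paardekooper. The effects of inexact solvers in algorithms for symmetric eigenvalue problems. *Linear Algebra and its Applications*, 287:337–357, 1999.

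[13] J. van den Eshof. The convergence of Jacobi–Davidson iterations for Hermitian eigenproblems. *Numerical Linear Algebra with Applications*, 9:163–179, 2002.
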